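# On Attainable Accuracy without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functions that define an optimization problem are usually known only up to some error $u$. Without constraint qualifications, this error may change the solutions completely. We prove that, if the functions are continuous and subanalytic on a box (for example, analytic) and $u$ is known, a single procedure recovers a minimizer of every feasible problem with error at most $u|\log u|^\kappa$ for all $u\le u_0$. The constants $\kappa$ and $u_0$ depend on the problem. The same holds for solvable bilevel, equilibrium and other problems that can be stated with real quantifiers. These procedures use global minimization. For analytic problems with feasible set interior to the box, a generically regularized penalty algorithm, started at a nearly feasible point, locates an Approximate-KKT point with the same accuracy by gradient and Newton steps. No procedure attains a problem-independent $\kappa$, and no rate is possible for all $C^\infty$ problems. In contrast, the best power of $u$ that can be guaranteed as a tolerance in the Approximate-KKT stopping criterion is $u^{1/2}$.

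**Key words:** Nonlinear Programming, Sequential Optimality Conditions, Stopping criteria, Inexact data, Extrapolation.

**AMS Subject Classification:** 90C30, 90C31, 65K05, 32B20.

## 1 Introduction

This work concerns the number of correct digits that can be obtained for the solution of a nonlinear programming problem when no constraint qualification holds.

Sequential optimality conditions, as developed by Andreani, Haeser and Martínez [1], explain why a solver can stop on such a problem. Lagrange multipliers need not exist, but every local minimizer is a limit of points that satisfy the Karush-Kuhn-Tucker conditions with tolerances tending to zero. This is the Approximate-KKT (AKKT) condition. It is a statement about exact data. In a computation, rounding, simulation or sampling introduces errors of some size $u$. How small may the tolerance then be, and how close to a minimizer can one get?

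The usual answer to the second question is pessimistic. An error $u$ in the constraint $x^{2N}=0$ seems to leave $x$ undetermined within $u^{1/(2N)}$. In general, the perturbed problem may be infeasible, or its solutions may stay far from the true ones as $u\to0$. The standard Lipschitz estimates require regularity assumptions [4], as does the analysis of noise-tolerant methods [16]. Regularization restores convergence [17], but the rates obtained from error bounds deteriorate with the degeneracy.

Better results are known for special structures. Kahan [11] observed that multiple roots of polynomials are well conditioned under perturbations that preserve their multiplicities. Zeng [20] made this observation algorithmic, and Dayton, Li and Zeng [5] treated isolated complex zeros of analytic systems. Voronin [18] estimated the value of an irregular linear program at the rate of the sampling error.

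We show that the loss of digits can be avoided in great generality. *For every feasible problem with continuous subanalytic data on a box, a minimizer can be recovered from inexact function values with error at most $u|\log u|^\kappa$, for all small $u$.* The fraction of digits lost therefore tends to zero. We assume no constraint qualification, second-order condition, isolated solution or finite parametrization of the data. The procedure is told $u$, but nothing about the degeneracy. To our knowledge, no estimate of this kind was available for general analytic programs.

The first question has a different answer. Tolerances of order $\sqrt u$ can be met, and the exponent $1/2$ is sharp. Moreover, a computed point that meets the stopping criterion may be forced to have very few correct digits. High accuracy comes from combining many terms of an approximating sequence.

The recovery results are asymptotic, for a fixed problem and $u\to0$. This cannot be avoided. The minimizer of $x$ subject to $bx=0$, $|x|\le1$, is $-1$ if $b=0$ and $0$ otherwise, and the two cases cannot be distinguished while $u\ge|b|$.

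Section 2 deals with the stopping criterion. Section 3 contains the recovery theorem and the examples that delimit it. Section 4 gives an algorithm that needs no global minimization, and Section 5 contains final remarks.

**Notation.**

- $\|\cdot\|$ is the Euclidean or induced matrix norm. For a function, $\|\cdot\|_\infty$ is the supremum over all points and components.
- $K_d=[-1,1]^d$, $K=K_n$, and $v_+=\max\{v,0\}$.
- $\operatorname{cl}A$ is the closure of $A$, and $d_A(z)=\min\{1,\operatorname{dist}(z,A)\}$, with $d_\emptyset=1$.
- $L=\lceil\log(1/u)\rceil$. We take $u$ small enough that $L\ge4$.
- $C$ denotes positive constants that may change from line to line. They do not depend on $u$, on the errors, or on the parameters $t,\tau$.

## 2 Approximate-KKT points with inexact data

Our basic problem is

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0,\ x\in K,\tag{1}$$

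where $h$ has $m$ components and $g$ has $p$ components. We write $\Phi=(f,h,g)$ and $V(x)=\max_{i,j}\{0,|h_i(x)|,g_j(x)\}$.

*Inexact data of level $u$* consist of any function $\tilde\Phi$ with $\|\tilde\Phi-\Phi\|_\infty\le u$. Inexact data *of order 1* also include, at each point, vectors within distance $u$ of the gradients. Data *of order 2* include, in addition, matrices within distance $u$ of the Hessians. The errors are otherwise arbitrary, and need not be continuous. A *procedure* is a rule that produces an output from $u$ and the inexact data.

In Theorem 2.1 and Section 4 we use the following assumption, under which the box needs no multipliers.

**Assumption A.** The feasible set of (1) is nonempty and lies in the interior of $K$.

We say that $x$ *passes the AKKT test with tolerance $\varepsilon$* if there are $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$ such that, for the exact data,

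$$V(x)\le\varepsilon,\qquad\|\nabla f(x)+\nabla h(x)\lambda+\nabla g(x)\mu\|\le\varepsilon,\qquad\mu_j=0\ \text{ if } g_j(x)<-\varepsilon.\tag{2}$$

An *AKKT point* is a limit of points that pass the test with tolerances tending to zero [1, Lemma 2.1].

### 2.1 A tolerance of order $\sqrt u$ is attainable

**Theorem 2.1.** *There is a procedure, using inexact data of order 1, with the following property. If $f,h,g$ have Lipschitz gradients on $K$ and Assumption A holds, then, for all small $u$, its output passes the AKKT test with tolerance $C\sqrt u$.*

*Proof.* Put $\rho=u^{-1/2}$, $\eta=(1+\rho)u$ and $\ell(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$. Let

$$\Lambda=\{(\lambda,\mu)\mid\mu\ge0,\ \|\lambda\|_1+\|\mu\|_1\le\rho\},$$

so that $f+\rho V=\max_\Lambda\ell$. Start at a minimizer of the inexact value of $V$ on a grid of mesh at most $u$. At this point $V\le Cu$.

At the current point $x$, let $\Lambda(x)$ consist of the elements of $\Lambda$ with $\mu_j=0$ whenever $\tilde g_j(x)<-2u$. Let $r$ be the inexact gradient of $\ell(\cdot,\lambda,\mu)$ of least norm over $\Lambda(x)$. Stop if $\|r\|\le2\eta$. Otherwise, move to $x^+=x-u^2r/\|r\|$ and repeat.

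Suppose that a move is made and $x^+\in K$. The inexact gradients over $\Lambda(x)$ form a convex set, and each has error at most $\eta$. Hence $\nabla_x\ell(x,\lambda,\mu)^Tr/\|r\|\ge\|r\|-\eta\ge\eta$ on $\Lambda(x)$. For these multipliers and small $u$,

$$\ell(x^+,\lambda,\mu)\le\ell(x,\lambda,\mu)-\eta u^2+C(1+\rho)u^4\le f(x)+\rho V(x)-\eta u^2/2.$$

The excluded indices satisfy $g_j(x^+)\le-u+Cu^2<0$, so $\max_\Lambda\ell(x^+,\cdot,\cdot)$ is attained in $\Lambda(x)$. Thus the move decreases $f+\rho V$ by at least $\eta u^2/2$.

By induction, all iterates satisfy $V\le C\sqrt u$. By Assumption A they stay at a fixed distance from the boundary of $K$, so the next iterate also lies in $K$. Since $f+\rho V$ is bounded below, the procedure stops. At termination $\|\nabla_x\ell\|\le3\eta$, and $\mu_j=0$ if $g_j(x)<-3u$. $\square$

### 2.2 The exponent $1/2$ is sharp

**Counter-example 2.1.** *Passing the test limits both the tolerance and the accuracy.*

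For an integer $N\ge1$ and $|b|\le1/2$, consider

$$\text{Minimize } x_1\ \text{ subject to }\ x_1^{2N}+(x_2-b)^2=0.$$

The solution is $(0,b)$. A change $\delta$ in $b$ changes the functions and their derivatives by at most $3|\delta|$ on $K$.

Fix any procedure. We construct nested closed intervals $J_k$ of length $4^{-k}$, $k\ge3$, starting inside $[-1/2,1/2]$. The exact data for the midpoint of $J_k$ are inexact data of level $u_k=2\cdot4^{-k}$ for every $b\in J_k$. Let $x^k$ be the output on these data. One of the two outer quarters of $J_k$ is at distance at least $u_k/8$ from $x_2^k$. Call it $J_{k+1}$, and let $b$ be the common point of all the intervals.

Suppose that $x^k$ passes the test for this $b$, with tolerance $\varepsilon\le1/2$. Then $2N|\lambda||x_1^k|^{2N-1}\ge1/2$ and $2|\lambda||x_2^k-b|\le\varepsilon$. Therefore

$$u_k/8\le|x_2^k-b|\le2N\varepsilon|x_1^k|^{2N-1}.$$

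Using first $|x_1^k|^{2N}\le\varepsilon$ and then $\varepsilon\le1/2$, we obtain

$$\varepsilon\ge\Big(\frac{u_k}{16N}\Big)^{2N/(4N-1)},\qquad|x_1^k|\ge\Big(\frac{u_k}{8N}\Big)^{1/(2N-1)}.\tag{3}$$

As $N\to\infty$, the first exponent tends to $1/2$ and the second tends to zero.

## 3 Recovery of solutions

Throughout, *subanalytic* means globally subanalytic, which for bounded sets is the usual notion. We use the following standard facts [3, 7, 8].

- **(S1)** Semialgebraic sets are subanalytic, and so are restrictions to $K$ of functions analytic near $K$. A set described from subanalytic sets by logical connectives and real quantifiers is subanalytic. A subanalytic family of nonempty sets has a subanalytic selection.
- **(S2)** A subanalytic subset of $\mathbb R$ is a finite union of points and intervals. A subanalytic function of one variable is piecewise monotone and $C^1$, with a number of pieces that is bounded in every subanalytic family. If it is bounded on $(0,\delta)$, then for small $t$ it is a convergent power series in $t^{1/q}$, for some integer $q\ge1$.
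- **(S3)** If $G$ is continuous and subanalytic on $K_d$ and $Z=G^{-1}(0)$, then $d_Z\le C|G|^\beta$ for some $\beta>0$.
- **(S4)** A subanalytic function on $\mathbb R^d$ is $C^1$ outside a closed null set. For a subanalytic function on a nonempty set $Z$, the closure of its set of discontinuities is empty or has dimension less than $\dim Z$. A subanalytic subset of $\mathbb R^n\times(0,\delta)$ with finite fibers over $(0,\delta)$ is, after reducing $\delta$, a finite union of graphs of subanalytic $C^1$ curves.

Fix $n$ and $M$, and let $\mathcal S$ be the set of continuous subanalytic maps $\Phi:K\to\mathbb R^M$. An *elementary problem* is a formula with free variables $y\in\mathbb R^d$, built from polynomial equations and inequalities and from the relation "$x\in K$ and $\Phi(x)=z$". It may use "and", "or", "not" and quantifiers over real numbers. Its solution set for the data $\Phi$ is denoted by $\Sigma(\Phi)$.

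Problem (1) is elementary: $y$ is feasible and $f(y)\le f(x)$ for all feasible $x$. So are the problems of finding a local minimizer, a Pareto point, a generalized Nash equilibrium, or a solution of a bilevel or order-value problem, with variables in $K$.

We will prove that solutions of elementary problems can be recovered with error $u|\log u|^\kappa$. The proof expresses a solution as a limit of stable approximations, and then computes the limit by extrapolation.

### 3.1 Subanalytic limits can be extrapolated stably

Extrapolation along penalty trajectories goes back to Fiacco and McCormick [9]. Fractional power series are the basis of the endgames of Morgan, Sommese and Wampler [14], and Basu and Mohammad-Nezhad [2] use them for degenerate central paths. Extrapolation of analytic functions from noisy samples is studied in [6]. Here we use Chebyshev nodes, and select the unknown denominator $q$ by Lepskii's rule [13].

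For $j=1,\dots,L$, let

$$\alpha_j=\frac{(2j-1)\pi}{4L},\qquad s_j=\frac{\sin^2\alpha_j}{L},\qquad\omega_j=\frac{(-1)^{j-1}\cot\alpha_j}{L}.$$

The numbers $1-2Ls_j=\cos2\alpha_j$ are the zeros of the Chebyshev polynomial of degree $L$. That polynomial equals $1$ at $1$, and its derivative at $\cos2\alpha_j$ is $(-1)^{j-1}L/\sin2\alpha_j$. Lagrange interpolation therefore gives

$$\psi(0)=\sum_{j=1}^L\omega_j\psi(s_j)\quad\text{for every polynomial $\psi$ of degree less than } L.\tag{4}$$

From $\sin\alpha\ge2\alpha/\pi$ and $\cot\alpha\le1/\alpha$ we obtain

$$L^{-4}\le s_j<L^{-1},\qquad\sum_j|\omega_j|\le L.\tag{5}$$

Let $Q$ be the set of factorials not exceeding $\log L$, and let $T=\{s_j^q\mid1\le j\le L,\ q\in Q\}$. Given $c\ge0$ and vectors $\tilde\varphi(t)$, $t\in T$, put

$$E_q=\sum_{j=1}^L\omega_j\tilde\varphi(s_j^q),\qquad e_q=2uL^{4cq+1}.$$

Let $\hat q$ be the least element of $Q$ such that $\|E_{\hat q}-E_q\|\le2e_q$ for all $q\in Q$ with $q\ge\hat q$. We define $\operatorname{Ext}_c(\tilde\varphi)=E_{\hat q}$.

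**Lemma 3.1.** *Let $\varphi:(0,\delta)\to\mathbb R^d$ be bounded and subanalytic, and let $c\ge0$. There are $\kappa,u_0>0$ such that, if $u\le u_0$ and $\|\tilde\varphi(t)-\varphi(t)\|\le ut^{-c}$ on $T$, then*

$$\|\operatorname{Ext}_c(\tilde\varphi)-\varphi(0^+)\|\le u|\log u|^\kappa.$$

*Proof.* By (S2), $\varphi(t)=\sum_{i\ge0}b_it^{i/q_0}$ for $0<t^{1/q_0}\le R$, where $R\le1$ and $\sum_i\|b_i\|R^i<\infty$. We may take $q_0$ to be a factorial. Let $u$ be so small that $q_0\in Q$ and $1/L\le R/3$.

If $q\in Q$ and $q\ge q_0$, then $r=q/q_0$ is an integer and $\varphi(s^q)=\sum_ib_is^{ir}$. For $0<s\le1/L$, the terms with $ir\ge L$ have total norm at most

$$3^{-L}\sum_i\|b_i\|R^i\le e^{-L}\le u,$$

provided that $u$ is below a threshold independent of $q$. The remaining terms form a polynomial of degree less than $L$, with value $\varphi(0^+)$ at zero. By (4) and (5),

$$\|E_q-\varphi(0^+)\|\le L(u+uL^{4cq})\le e_q\qquad(q\in Q,\ q\ge q_0).$$

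Thus $q_0$ satisfies the condition that defines $\hat q$. Hence $\hat q\le q_0$ and $\|E_{\hat q}-E_{q_0}\|\le2e_{q_0}$. The total error is at most $3e_{q_0}$, so we may take $\kappa=4cq_0+2$. $\square$

For example, let (1) be feasible, with data in $\mathcal S$. Its optimal value is the limit of $\varphi(t)=\min_K(f+V/t)$. Inexact data change $\varphi(t)$ by at most $u+u/t\le ut^{-2}$ for $t\le1/2$. So Lemma 3.1 already recovers the optimal value. Other quantities require several nested penalizations, whose relative speeds are not known in advance. The next definition allows for this.

### 3.2 Regularizable quantities can be recovered

A *rule* $G$ assigns to each $\Phi\in\mathcal S$ a continuous subanalytic function $G_\Phi:K_d\to\mathbb R$. When $d=0$, it assigns a number. We call $G$ *regularizable* if there are constants $c_k\ge0$ and continuous functions $G^k_{\Phi,t}:K_d\to\mathbb R$, for $k=1,2,\dots$, $\Phi\in\mathcal S$ and $0<t\le1/2$, such that:

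- **(R1)** For fixed $k$ and $\Phi$, the map $(z,t)\mapsto G^k_{\Phi,t}(z)$ is subanalytic.
- **(R2)** $\|G^k_{\Phi,t}-G^k_{\Psi,t}\|_\infty\le t^{-c_k}\|\Phi-\Psi\|_\infty$ for all $\Phi,\Psi\in\mathcal S$.
- **(R3)** For each $\Phi$ there is $k_0$ such that $\|G^k_{\Phi,t}-G_\Phi\|_\infty\le t$ for all $k\ge k_0$ and all $t$.

**Lemma 3.2.** *Let $\theta$ be a regularizable rule that assigns numbers in $[-1,1]$. There is a procedure, using finitely many values of $\tilde\Phi$, with the following property. For every $\Phi\in\mathcal S$ there are $\kappa,u_0>0$ such that, for $u\le u_0$, its output is within $u|\log u|^\kappa$ of $\theta_\Phi$.*

*Proof.* Projecting the numbers $\theta^k_{\Phi,t}$ on $[-1,1]$ preserves (R1)–(R3), so we assume that they lie in this interval.

Let $\Psi\in\mathcal S$ be the piecewise multilinear interpolant of $\tilde\Phi$ on a uniform grid of mesh at most $e^{-L^2}$. By (S2), applied to its modulus of continuity, $\Phi$ is Hölder continuous with some exponent $\beta>0$. Hence, for small $u$,

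$$\|\Psi-\Phi\|_\infty\le u+Ce^{-\beta L^2}\le2u.$$

Define

$$\eta_k=\lim_{t\to0}\theta^k_{\Phi,t},\qquad y_k=\operatorname{Ext}_{c_k+1}\big(t\mapsto\theta^k_{\Psi,t}\big).$$

By (R1), (R2) and Lemma 3.1, for each fixed $k$ there is $\kappa_k$ such that $|y_k-\eta_k|\le u|\log u|^{\kappa_k}$ for small $u$. By (R3), there is a least $k_*$ with $\eta_{k_*}=\theta_\Phi$. It remains to identify $k_*$.

Let $k(u)$ be the largest $k\le L$ with $c_k\le\log L$. It exists for small $u$, and tends to infinity as $u\to0$. The rough estimate $y=\theta^{k(u)}_{\Psi,1/L}$ satisfies, by (R2) and (R3),

$$|y-\theta_\Phi|\le1/L+2uL^{\log L}\le2/L$$

for small $u$. The procedure returns $y_k$ for the least $k\le L$ such that $|y_k-y|\le3/L$. If any of these choices is impossible, it returns zero.

For small $u$, the index $k_*$ passes this comparison. Each of the finitely many $k<k_*$ fails it, because $|y_k-y|\to|\eta_k-\theta_\Phi|>0$. So the output is $y_{k_*}$. None of the thresholds on $u$ depends on the particular errors. $\square$

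### 3.3 Solutions of elementary problems can be recovered

A *set rule* assigns a subanalytic subset of $K_d$ to each $\Phi\in\mathcal S$. We call a set rule $A$ *regularizable* if its values are compact and $d_A$ is regularizable. We omit the subscript $\Phi$ when no confusion can arise.

**Lemma 3.3.**

*(a) The components of $\Phi$ and all fixed continuous semialgebraic functions are regularizable. Regularizability is preserved by adding or permuting variables, by minimizing over a variable, and by forming $\psi(G_1,\dots,G_r)$ with $\psi$ Lipschitz and semialgebraic.*

*(b) If $G$ is regularizable, so is the set rule $G^{-1}(0)$.*

*(c) If $A$ and $B$ are regularizable set rules, so are $A\cup B$, $A\cap B$, $A\times[-1,1]$, the coordinate projections of $A$, and $\operatorname{cl}(A\setminus B)$.*

*Proof.* (a) The initial functions serve as their own approximations. Adding variables, permuting them and minimizing do not increase uniform distances. Suppose that $\psi$ has Lipschitz constant at most $2^b$ in the maximum norm, with $b$ a positive integer. Apply $\psi$ to the approximations of $G_1,\dots,G_r$ with parameter $t^{b+1}$. Since $2^b\le t^{-b}$, properties (R1)–(R3) follow.

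(b) For $\tau>0$, define

$$D_\tau[G](z)=\min\Big\{1,\ \min_{w\in K_d}\big(\|z-w\|+|G(w)|/\tau\big)\Big\}.$$

The operator $D_\tau$ is Lipschitz with constant $1/\tau$ in the uniform norm. Let $Z=G^{-1}(0)$. Clearly $D_\tau[G]\le d_Z$. If $D_\tau[G](z)<1$, a minimizing $w$ satisfies $|G(w)|\le\tau$, and $d_Z(z)\le\|z-w\|+d_Z(w)$. Therefore, by (S3),

$$0\le d_Z-D_\tau[G]\le C\tau^\beta.$$

Take $D_\tau[G^k_{\Phi,\tau^2}]$, with $\tau=t^k$, as the approximation of $d_Z$. It satisfies (R1), and (R2) with exponent $k(1+2c_k)$. For $k\ge k_0$ its error is at most $t^k+Ct^{k\beta}$. Once $k$ is large, this is at most $t$ for all $t\le1/2$.

(c) The first four sets are the zero sets of $\min\{d_A,d_B\}$, of $d_A+d_B$, of $d_A$ with an added variable, and of a partial minimum of $d_A$. So (a) and (b) apply.

Let $E=\operatorname{cl}(A\setminus B)$. For $0<\tau\le1/2$, put

$$H_\tau=D_{\tau^2}\big[d_A+(\tau-d_B)_+\big],\qquad A_\tau=\{w\in A\mid d_B(w)\ge\tau\}.$$

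We claim that $d_E\le H_\tau\le d_{A_\tau}$. The second inequality is immediate. For the first, suppose that $H_\tau(z)<1$ and let $w$ be a minimizer. Then $d_A(w)+(\tau-d_B(w))_+<\tau^2$, so $d_A(w)<1$ and $d_B(w)>d_A(w)$. A point of $A$ nearest to $w$ is therefore outside $B$. Hence $d_E(z)\le\|z-w\|+d_A(w)\le H_\tau(z)$.

As $\tau\downarrow0$, the sets $A_\tau$ increase to $A\setminus B$. By Dini's theorem, $\|d_{A_\tau}-d_E\|_\infty\to0$. This norm is a bounded subanalytic function of $\tau$, so by (S2) it is at most $C\tau^\beta$ for some $\beta>0$.

Now take $\tau=t^k$, and in $H_\tau$ replace $d_A$ and $d_B$ by their $k$-th approximations with parameter $\tau^3$. Properties (R1) and (R2) hold as in (b). For large $k$ the error is at most $2\tau+C\tau^\beta\le t$, which gives (R3). $\square$

Solution sets need not be closed, so we must also handle differences. Call a set rule *constructible* if it is a fixed finite Boolean combination of regularizable set rules. By Lemma 3.3(c), it is then a finite union of differences $A\setminus B$ of regularizable set rules, and its closure is regularizable. The next proof uses an induction on dimension of the kind found in theorems of the complement [10, 19].

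**Lemma 3.4.** *Coordinate projections of constructible set rules are constructible.*

*Proof.* It suffices to consider $E=\Pi(A\setminus B)$, where $A,B\subset K_{d+1}$ are regularizable and $\Pi(z,y)=z$. Let

$$\gamma(z)=\max\{d_B(z,y)\mid(z,y)\in A\},$$

with $\gamma(z)=0$ if there is no such $y$. Then $E=\{z\mid\gamma(z)>0\}$. By Lemma 3.3, the set rule

$$\Gamma=\{(z,\delta)\in K_d\times[0,1]\mid(z,y)\in A\text{ and }d_B(z,y)\ge\delta\text{ for some }y\}$$

is regularizable. Starting from $Z_0=K_d$, define

$$U_j=\{z\mid(z,0)\in\operatorname{cl}((Z_j\times[0,1])\setminus\Gamma)\},$$

$$Z_{j+1}=\operatorname{cl}(U_j\cap E)=\Pi\big(\operatorname{cl}((A\cap(U_j\times[-1,1]))\setminus B)\big).$$

The last equality holds by compactness. By Lemma 3.3(c) and induction, all the $U_j$ and $Z_j$ are regularizable.

A point belongs to $U_j$ exactly when it is the limit of a sequence in $Z_j$ along which $\gamma$ tends to zero. Consequently $Z_{j+1}\subset U_j\subset Z_j$ and $Z_j\setminus U_j\subset E$, and so

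$$E\cap Z_j=(Z_j\setminus U_j)\cup(E\cap Z_{j+1}).$$

Moreover, the restriction of $\gamma$ to $Z_j$ is discontinuous at each point of $U_j\cap E$. By (S4), $Z_{j+1}$ is empty or has smaller dimension than $Z_j$. Thus $Z_{d+1}=\emptyset$ for every $\Phi$, and $E=\bigcup_{j=0}^d(Z_j\setminus U_j)$. $\square$

**Theorem 3.1.** *For every elementary problem there is a procedure, using only $u$ and finitely many inexact function values, with the following property. If $\Phi\in\mathcal S$ and $\Sigma(\Phi)\ne\emptyset$, there are $y^*\in\Sigma(\Phi)$ and $\kappa,u_0>0$ such that, for all $u\le u_0$ and all inexact data of level $u$, the output $\hat y$ satisfies*

$$\|\hat y-y^*\|\le u|\log u|^\kappa.$$

*Proof.* Let $\chi(y)=y/(1+|y|)$, applied to each coordinate. This is a Lipschitz semialgebraic homeomorphism of $\mathbb R^d$ onto $(-1,1)^d$, with locally Lipschitz inverse. We first show that $\Phi\mapsto\chi(\Sigma(\Phi))$ is constructible for every formula.

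By introducing new variables, we may assume that the atomic formulas are non-strict polynomial inequalities and relations "$x\in K$ and $\Phi(x)=z$" with distinct variables. For the first kind, the image under $\chi$ is a fixed compact semialgebraic set minus the boundary of the cube. For the second kind, it is the zero set of

$$(\xi,\zeta)\mapsto\min_{x\in K}\big(\|\xi-\chi(x)\|+\|\zeta-\chi(\Phi(x))\|\big),$$

which is regularizable by Lemma 3.3. Unused variables contribute factors $(-1,1)$. Connectives correspond to Boolean operations inside the open cube, and existential quantifiers correspond to projections. The claim follows by Lemma 3.4 and induction on the formula.

Next we select a solution. By (S2), the projection of $\chi(\Sigma(\Phi))$ on the first axis has finitely many connected components. Let $\chi(y_1^*)$ be the midpoint of the leftmost one. Fix $y_1=y_1^*$, select $y_2^*$ in the same way, and continue. The resulting point $y^*\in\Sigma(\Phi)$ is described by a formula that does not depend on $\Phi$.

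Apply the claim to the formula for $y_i^*$, and take closures. We obtain a regularizable set rule $A$ that equals $\{\chi(y_i^*)\}$ whenever $\Sigma(\Phi)\ne\emptyset$. The number

$$\theta=\min_{|w|\le1}\big(w+2d_A(w)\big)$$

always lies in $[-1,1]$, and is regularizable by Lemma 3.3(a). It equals $\chi(y_i^*)$ when $A$ is that singleton. Recover it by Lemma 3.2 and apply $\chi^{-1}$, which is possible for small $u$. Increasing $\kappa$ absorbs the constants. $\square$

**Corollary 3.1.** *There is a procedure such that, for every feasible problem (1) with continuous subanalytic data, it returns a global minimizer and the optimal value with error at most $u|\log u|^\kappa$ for all $u\le u_0$. The constants $\kappa$ and $u_0$ depend on the problem.*

*Proof.* Apply Theorem 3.1 to the set of pairs $(x,f(x))$ such that $x$ is a global minimizer. $\square$

A yes-or-no property expressed by a formula can be encoded by the solution set $\{1\}$ or $\{0\}$. Rounding the output then decides it correctly for all small $u$. This applies to feasibility and, for differentiable data in $\mathcal S$, to the existence of Lagrange multipliers at the selected minimizer.

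### 3.4 The logarithmic factor cannot be removed

**Counter-example 3.1.** *No procedure attains the same $\kappa$ on all analytic problems, even with inexact data of order 2.*

Fix a procedure and an even integer $N\ge4$. We construct a problem

$$\text{Minimize } w(x)^N\ \text{ subject to }\ x^2\le1/4,$$

with $w$ analytic and increasing. The entire function $\psi(\zeta)=(\sin\zeta/\zeta)^N$ satisfies

$$|\psi(\zeta)|\le e^{N|\operatorname{Im}\zeta|}\min\{1,|\zeta|^{-N}\},\qquad|\psi'(\zeta)|\le Ne^{N|\operatorname{Im}\zeta|}.$$

Let $\nu_k=2^k\nu_0$ and $\delta_k=e^{-\nu_k}$, where $\nu_0$ is large in terms of $N$. Define $w_0(\zeta)=\zeta$ and

$$w_{k+1}(\zeta)=w_k(\zeta)+\sigma_k\delta_k\,\psi(\nu_k(\zeta-z_k)),$$

where $z_k$ is the real zero of $w_k$. The signs $\sigma_k=\pm1$ will be chosen below.

On the strip $|\operatorname{Im}\zeta|\le1/(2N)$, the added term and its derivative are bounded by $N\nu_ke^{-\nu_k/2}$. Hence $|w_k(\zeta)-\zeta|\le1/4$ and $|w_k'(\zeta)-1|\le1/2$ there, and each $z_k$ is well defined. The limit $w$ is analytic inside the strip and satisfies the same bounds. Its real zero $z$ is the unique minimizer. Since $\sum_{i>k}\delta_i\le\delta_k/4$, we have $\sigma_kw(z_k)\ge3\delta_k/4$. Therefore

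$$\sigma_k(z_k-z)\ge\delta_k/2.\tag{6}$$

Let $|\operatorname{Im}\zeta|\le1/\nu_k$ and $r=\nu_k|\zeta-z_k|$. Both $|w_k(\zeta)|$ and $|w_{k+1}(\zeta)|$ are at most $2(1+r)/\nu_k$. Thus

$$|w_{k+1}(\zeta)^N-w_k(\zeta)^N|\le Ne^N\delta_k\min\{1,r^{-N}\}\Big(\frac{2(1+r)}{\nu_k}\Big)^{N-1}\le C\delta_k\nu_k^{1-N}.$$

By Cauchy's estimates, this difference and its first two derivatives are at most $C\delta_k\nu_k^{3-N}$ on the real line. Summing over the indices from $k$ on, we see that $w_k^N$ supplies inexact data of order 2 for $w^N$, of level

$$u_k=C_1\delta_k\nu_k^{3-N}.$$

Here $C_1$ depends only on $N$, and the statement holds for all choices of $\sigma_k,\sigma_{k+1},\dots$

Let $x^k$ be the output on these data. Choose $\sigma_k=1$ if $x^k\ge z_k$, and $\sigma_k=-1$ otherwise. Since $|\log u_k|/\nu_k\to1$, inequality (6) gives

$$|x^k-z|\ge\delta_k/2\ge u_k|\log u_k|^{N-3}/C$$

for all large $k$. As $N$ is arbitrary, no fixed $\kappa$ is possible. If the procedure is randomized, one of the two signs gives this bound with probability at least $1/2$ for each $k$.

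**Counter-example 3.2.** *No rate holds for all $C^\infty$ problems with a unique minimizer.*

Fix a procedure and a function $r(u)$ that tends to zero with $u$. Let $f_0\ge0$ be smooth and vanish exactly on $J_0=[-1/2,1/2]$. Given $f_k\ge0$ vanishing exactly on an interval $J_k$, choose $u_k$ with $r(u_k)<|J_k|/4$ and, if $k\ge1$, with $u_k\le u_{k-1}/2$. Run the procedure on $f_k$ at level $u_k$.

Let $J_{k+1}$ be an outer quarter of $J_k$ at distance at least $|J_k|/4$ from the output. Obtain $f_{k+1}$ by adding to $f_k$ a smooth nonnegative function that vanishes exactly on $J_{k+1}$ and has $C^{k+2}(K)$ norm at most $u_k/2$.

The limit $f$ is $C^\infty$, and its only minimizer is the common point of the $J_k$. Each $f_k$ supplies inexact data of order 2 and level $u_k$ for $f$. On these data the error exceeds $r(u_k)$.

## 4 Recovery by a penalty algorithm

The procedure of Theorem 3.1 solves global optimization subproblems, and we make no claim about its cost. We now show that, for analytic problems, an AKKT point can be located with the same accuracy by local computations.

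In this section $f,h,g$ are analytic near $K$ and Assumption A holds. For a fixed $a\in\mathbb R^n$, define

$$P(x)=\|h(x)\|^2+\sum_{j=1}^pg_j(x)_+^3,\qquad F(x,t)=f(x)+\frac{P(x)}t+\frac t2\|x-a\|^2.$$

This is a variant of the regularized penalty function in [1, Theorem 2.1]. The cubes make the Hessian Lipschitz continuous. The symbols $\nabla$ and $\nabla^2$ refer to $x$.

### 4.1 The penalty subproblems are polynomially conditioned

The next lemma is a Sard-type statement, in the spirit of [12]. Its exponents do not depend on the degeneracy of the problem.

**Lemma 4.1.** *For almost every $a$ there is $\bar t>0$ such that, if $x\in K$, $0<t\le\bar t$ and $\|\nabla F(x,t)\|\le t^2$, then $\nabla^2F(x,t)$ is nonsingular and $\|\nabla^2F(x,t)^{-1}\|\le t^{-2}$.*

*Proof.* Let $Y_t(x)=x+\nabla f(x)/t+\nabla P(x)/t^2$, so that $\nabla F=t(Y_t-a)$ and $\nabla^2F=tY_t'$. Let $W_t$ be the set of vectors $a$ for which there are $\xi\in K$ and $v\in\mathbb R^n$ such that

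$$Y_t(\xi)=a+tv,\qquad\|v\|\le1,\qquad Y_t'(\xi)\text{ has a singular value at most }t.\tag{7}$$

We must show that almost every $a$ lies outside $W_t$ for all small $t$.

By (S1), we can select $(\xi,v)$ as a subanalytic function of $(a,t)$. We set it equal to zero when $a\notin W_t$. Let $J(a,t)$ be the sum of the absolute values of all its first partial derivatives with respect to $a$. By (S4), for each $t$ the selection is $C^1$ in $a$ outside a closed null set, and the boundary of $W_t$ is null.

On a line parallel to a coordinate axis, each component of $(\xi,v)$ is bounded by 1. By (S2), its number of monotone pieces is bounded independently of the line and of $t$. By Fubini's theorem, the integral of $J(\cdot,t)$ over any fixed cube is therefore bounded independently of $t$. Fatou's lemma gives

$$\liminf_{i\to\infty}J(a,1/i)<\infty\quad\text{for almost every }a.$$

Fix such an $a$ outside the null sets associated with the values $t=1/i$. Suppose that $a\in W_{1/i}$ for all large $i$. Then $a$ is interior to these sets, and differentiation of (7) gives

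$$Y_t'(\xi)\,\frac{\partial\xi}{\partial a}=I+t\,\frac{\partial v}{\partial a},\qquad t=1/i.$$

Along a subsequence on which $J$ is bounded, the right-hand side tends to $I$, and so $Y_t'(\xi)$ has a bounded inverse. This contradicts (7).

Thus $\{t>0\mid a\notin W_t\}$ accumulates at zero. By (S2), it contains an interval $(0,\bar t]$. $\square$

### 4.2 The extrapolated penalty method recovers an AKKT point

Let $\tilde G(x,t)$ and $\tilde H(x,t)$ be obtained by substituting inexact data of order 2 into the formulas for $\nabla F(x,t)$ and $\nabla^2F(x,t)$. Recall the node set $T\subset(0,1/L)$ of Section 3.1.

**Algorithm 4.1.** Let $u$, $a$ and $x^0\in K$ be given.

**Step 1.** Set $t=1/L$ and $x=x^0$. While $\|\tilde G(x,t)\|>t^7$, replace $x$ by $x-t^2\tilde G(x,t)$.

**Step 2.** Replace $t$ by the larger of $t-t^9$ and the largest element of $T$ below $t$. Perform $L$ Newton steps $x\leftarrow x-\tilde H(x,t)^{-1}\tilde G(x,t)$. If $t\in T$, store $\tilde x(t)=x$. Repeat this step until $t=\min T$.

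**Step 3.** Return $\hat x=\operatorname{Ext}_4(\tilde x)$.

**Theorem 4.1.** *Let $f,h,g$ be analytic near $K$, and let Assumption A hold. For almost every $a$, there are a finite set $X$ of AKKT points of (1) and constants $\kappa,u_0>0$ with the following property. If $u\le u_0$ and $P(x^0)\le1/L$, then, for all inexact data of order 2 and level $u$, Algorithm 4.1 is well defined and uses at most $\exp(C(\log L)^2)$ evaluations. Its output satisfies*

$$\|\hat x-x^*\|\le u|\log u|^\kappa\quad\text{for some }x^*\in X.$$

*If, in addition, $x^0$ is within $1/L$ of a global minimizer, then $x^*$ is a global minimizer.*

*Proof.* Take $a$ as in Lemma 4.1. For small $t$, the zeros of $\nabla F(\cdot,t)$ in $K$ are nondegenerate, and hence finite in number. By (S4) they form finitely many subanalytic $C^1$ curves $x(t)$. By (S2), each curve converges as $t\to0$, and $F(x(t),t)$ has a limit in $\mathbb R\cup\{+\infty\}$.

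Let $X$ consist of the endpoints of the curves for which this limit is finite. Along such a curve $P(x(t))=O(t)$, so the endpoint is feasible. With $\lambda=2h(x(t))/t$ and $\mu_j=3g_j(x(t))_+^2/t$, the gradient of the Lagrangian is $-t(x(t)-a)$, which tends to zero. Thus the elements of $X$ are AKKT points.

All parameters used by the algorithm satisfy $L^{-4\log L}\le t\le1/L$. We may therefore assume that $t$ is small and $u\le t^{20}$. On $K$, the functions $F$, $\nabla F$ and $\nabla^2F$ are Lipschitz in $x$ with constant $C/t$. The errors in $\tilde G$ and $\tilde H$ are at most $Cu/t$.

Consider Step 1. We have $F(x^0,t)\le C$. Any point with $F(x,t)\le F(x^0,t)$ has $P(x)\le Ct$, so by Assumption A it lies at a fixed distance from the boundary of $K$. Steps have length at most $Ct$, and so do not leave $K$. When $\|\tilde G\|>t^7$, the error in $\tilde G$ is at most $\|\tilde G\|/4$, and the step decreases $F$ by at least

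$$\Big(\tfrac34t^2-Ct^3\Big)\|\tilde G\|^2\ge t^{16}/2.$$

Hence Step 1 ends after at most $CL^{16}$ iterations, at a point with $\|\nabla F\|\le2t^7$ and $F\le F(x^0,t)$.

By Lemma 4.1, the inverse Hessian at this point has norm at most $t^{-2}$, and the exact Newton step has length at most $2t^5$. The product of these two bounds and the Lipschitz constant $C/t$ is less than $1/2$. By the Newton–Kantorovich theorem [15], there is a zero of $\nabla F(\cdot,t)$ within distance $4t^5$. It lies on one of the curves $x(\cdot)$, and

$$F(x(t),t)\le F(x^0,t)+Ct^4\qquad\text{at }t=1/L.\tag{8}$$

Since there are finitely many curves, for small $u$ this excludes all those on which $F$ tends to $+\infty$. So the curve ends at some $x^*\in X$, and stays at a fixed distance from the boundary of $K$ for $t\le1/L$.

Consider Step 2. Suppose that $e=\|x-x(t)\|\le t^4$. Then

$$\|\tilde H(x,t)-\nabla^2F(x(t),t)\|\le C(e+u)/t\le t^2/2,$$

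so $\|\tilde H(x,t)^{-1}\|\le2t^{-2}$. Also $\|\tilde H(x,t)(x-x(t))-\tilde G(x,t)\|\le C(e^2+u)/t$. The error after one Newton step is therefore at most

$$Ct^{-3}(e^2+u)\le e/3+Cut^{-3}\le t^4.$$

After $L$ steps it is at most $3^{-L}+Cut^{-3}\le ut^{-4}$.

Differentiating $\nabla F(x(t),t)=0$ gives $\|x'(t)\|\le Ct^{-4}$. Between consecutive parameters $t$ and $t'\ge t-t^9$, the curve thus moves by at most $Ct^5$. The initial error at $t'$ is at most

$$\max\{4t^5,ut^{-4}\}+Ct^5\le(t')^4.$$

By induction, the algorithm follows the same curve throughout, and $\|\tilde x(t)-x(t)\|\le ut^{-4}$ on $T$. Lemma 3.1, applied to each of the finitely many curves, gives the error estimate. Step 2 is executed at most $(\min T)^{-9}+|T|$ times, which gives the bound on evaluations.

Finally, let $f^*$ be the optimal value, and suppose that $x^0$ is within $t=1/L$ of a global minimizer. Then $F(x^0,t)\le f^*+Ct$. For small $u$, (8) excludes every curve on which the limit of $F$ exceeds $f^*$. Since $f\le F$, we obtain $f(x^*)\le f^*$. $\square$

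## 5 Final remarks

The following table summarizes the results. All bounds concern a fixed problem and small $u$, and the lower bounds hold along a sequence $u_k\to0$.

| Quantity | Data | Can be guaranteed | Cannot be guaranteed |
|---|---|---|---|
| Tolerance in the AKKT test | Lipschitz gradients, Assumption A | $O(u^{1/2})$ | $O(u^\beta)$ for a fixed $\beta>1/2$ |
| Error of an output that passes the test with $\varepsilon\le1/2$ | polynomial | | $O(u^\beta)$ for a fixed $\beta>0$ |
| Distance to a solution | continuous subanalytic | $u\log^\kappa(1/u)$ | a problem-independent $\kappa$ |
| Distance to a solution | $C^\infty$ | | any prescribed rate |

Meeting a stopping criterion and approximating a minimizer are thus different tasks. By (3), they can even be incompatible. A solver for degenerate problems could report two points: its last iterate, which passes the test, and an extrapolation of its iterates, which estimates the limit. The constants in Algorithm 4.1 were chosen to keep the proof short, and we have not tested whether the gain is visible in double precision.

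Theorem 3.1 also applies to sampling errors. Suppose that $\Phi\in\mathcal S$ is an expectation, and that averages of $\nu$ samples are almost surely within $\nu^{-1/2}\log\nu$ of $\Phi$, uniformly on $K$, for all large $\nu$. Then a solution of any solvable elementary problem can be estimated at the rate $\nu^{-1/2}$, up to logarithmic factors, without a constraint qualification.

Two questions remain open here. We do not know whether the whole solution set can be recovered at the same rate in the Hausdorff distance. For the equilibrium, multiobjective, bilevel and order-value problems mentioned at the end of [1], Theorem 3.1 establishes that this accuracy is attainable, but local algorithms analogous to Algorithm 4.1 have yet to be found.
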